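\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\textbf{On the Impulse Structure and Existence of Optimal Singular Stochastic Controls under Rough Prices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study singular control of a nonlinear diffusion in any dimension, without convexity. The coefficients and their gradients are Lipschitz in the state, the costs are nonnegative, the control directions are $1/2$-H\"older in time, and the unit price of control is positive and deterministic. Let this price be a $1/2$-H\"older function plus a typical fractional Brownian path with Hurst index $H<1/2$. We prove that every optimal singular control then consists of finitely many impulses, at times in a deterministic countable set, although there is no fixed cost. This holds for almost every initial state, and for every initial state if the noise is nondegenerate. For each $H\geq 1/2$ it fails in a scalar convex problem. When there is no regular control, we deduce under the same conditions that an optimal control adapted to the Brownian motion exists. For almost every price path it is unique, and a family of controls is near-optimal if and only if it converges to it.
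\end{abstract}

\section{Introduction}

We consider the controlled system
\begin{equation}
dx_t=f(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t+G_t\,d\eta_t,\qquad x_{s-}=y\in\R^n, \tag{1.1}
\end{equation}
where $W$ is an $l$-dimensional Brownian motion, $u$ is the regular control, and the singular control $\eta$ has $m$ nondecreasing components. The cost and the value function are
\begin{equation}
J(s,y,u,\eta)=\E\Big[h(x_T)+\int_s^T\ell(t,x_t,u_t)\,dt+\int_{[s,T]}k_t\cdot d\eta_t\Big], \tag{1.2}
\end{equation}
\begin{equation}
V(s,y)=\inf_{(u,\eta)}J(s,y,u,\eta). \tag{1.3}
\end{equation}
We call the deterministic function $k$ the \emph{price}.

Hafayed, Abbas and Veverka \cite{HAV}, following Zhou \cite{Zhou}, study near-optimal controls for this problem because an optimal control need not exist. Their price is only required to be continuous. We ask what optimal controls look like, and whether they exist, when the price really is irregular.

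Maximum principles for singular controls are given in \cite{CH,BM,HLT}. For convex problems, optimal controls exist on the given probability space \cite{KS,LZ}. With smooth data and suitable structure they reflect the state at a free boundary, see \cite{DF}, and so they act at uncountably many times. Some nonconvex problems can be solved explicitly \cite{DFM}. The general existence theorems that we know without convexity \cite{HS,BR,Cohen} are weak ones: the probability space is part of the solution, and the control may use randomness other than $W$. In a related problem, Cox and Robinson \cite{CR} exhibit an optimal feedback whose equation has no strong solution.

Our objective is to show that a rough price changes both the structure and the existence theory. Assume (H1)--(H3) below. Let $k=k^0+\lambda Z>0$, where $k^0$ is $1/2$-H\"older, $\lambda>0$, and $Z$ is a typical fractional Brownian path with Hurst index $H$, known to the controller in advance.

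\begin{itemize}
\item If $H<1/2$, the singular part of every optimal control is a finite sum of jumps, at times in a countable set determined by the price (Theorem 2 and Corollary 1). This holds for almost every $y$. It holds for every $y$ if $\sigma\sigma^*$ is invertible, if the problem is convex, or if $H<1/4$. The regular control may enter the diffusion, and its domain need not be convex.
\item In the same cases, if there is no regular control, an optimal control adapted to $W$ exists (Theorem 3). For almost every $Z$ it is unique, and convergence to it is necessary and sufficient for near-optimality (Theorem 4).
\item The threshold in the first statement is exact: that statement fails for every $H\geq1/2$ (Example 2). We make no general claim about existence for $H\geq1/2$.
\end{itemize}

By the maximum principle, $-G^*\Psi$ lies below the price and touches it when the control acts, where $\Psi$ is the adjoint process. A H\"older function can touch a rougher fractional Brownian path from below only finitely often (Proposition A1). The difficulty is that $\Psi$ depends on the price, and a priori it is only a semimartingale, with no modulus of continuity. Moreover $V$ need not be differentiable. Our main step, Theorem 1, shows that for almost every $y$ the process $\Psi$ is nevertheless H\"older of every order below $1/2$, whatever the continuous positive price. The proof combines a pathwise comparison, in which the realized control is replayed against fresh noise, with a maximal inequality for the concavity of $V$ along the optimal path.

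Several ideas come from earlier work. The adjoint process is known to be a supergradient of $V$ \cite{YZ}. Lemma 4 is a stochastic counterpart of the propagation of proximal subgradients in deterministic control \cite{CFS}. Contact sets of Lipschitz minorants of L\'evy processes were studied by Abramson and Evans \cite{AE}. Section 4 follows the schemes of Yamada--Watanabe \cite{YW} and Gy\"ongy--Krylov \cite{GK}, and uses the familiar link between differentiability of a concave value and uniqueness. That a fixed irregular path can restore well-posedness is known for differential equations \cite{CG}.

Section 2 gives the assumptions. Section 3 proves the necessary conditions. Section 4 treats existence and near-optimality, and ends with two examples. The Appendix contains the Gaussian estimate.

\section{Assumptions and statement of the problem}

A \emph{basis} is a filtered probability space $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions and carrying an $(\F_t)$-Brownian motion $W$. We write $\E_t=\E[\,\cdot\mid\F_t]$. Let $\mathbb A$ be a compact metric space.

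\head{Definition 1.} An \emph{admissible control} on $[s,T]$ is a pair $(u,\eta)$ on some basis, where $u$ is progressively measurable with values in $\mathbb A$, and $\eta$ is adapted, right-continuous and componentwise nondecreasing, with $\eta_{s-}=0$ and $\E|\eta_T|<\infty$.

\medskip
Jumps at $s$ and $T$ are allowed. The infimum in (1.3) runs over all bases, and a control attaining it is \emph{optimal}. Unless stated otherwise, $s=0$. We assume throughout:

\begin{description}
\item[(H1)] $f,\sigma,\ell$ are continuous in $(t,x,u)$ and differentiable in $x$. Their $x$-derivatives are bounded and Lipschitz in $x$, uniformly in $(t,u)$. Also $\ell\geq0$.
\item[(H2)] $h\geq0$ is differentiable, and $h_x$ is bounded and Lipschitz.
\item[(H3)] $k:[0,T]\to(0,\infty)^m$ is continuous. The map $G:[0,T]\to\R^{n\times m}$, with columns $G^i$, is $1/2$-H\"older.
\end{description}

The letter $C$ denotes a deterministic constant and $\Gamma$ an almost surely finite random one. Both may change from line to line.

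We use two standard facts. First, $\E\sup_t|x_t|\leq C(1+|y|+\E|\eta_T|)$. Second:

\begin{description}
\item[(S)] If $u^j\to u$ in $dt\otimes\PP$-measure, $d\eta^j\to d\eta$ weakly on $[s,T]$ in probability, and $(|\eta_T^j|)$ is uniformly integrable, then the random costs in (1.2) converge in $L^1$.
\end{description}

\noindent Indeed, along subsequences the processes $\int G\,d\eta^j$ converge almost surely, at almost every time and at $T$. The usual stability theorem applies to the Lipschitz equations for $x^j-\int G\,d\eta^j$. Uniform integrability of $\sup_t|x^j_t|$ follows by comparison with the truncated controls $\eta^j\wedge c$.

For any admissible control, the adjoint equation is
\begin{equation}
d\Psi_t=-\big(f_x^*\Psi_t+\sigma_x^*K_t+\ell_x\big)dt+K_t\,dW_t+dN_t,\qquad \Psi_T=h_x(x_T). \tag{2.1}
\end{equation}
The coefficients are evaluated at $(t,x_t,u_t)$, the term $\sigma_x^*K$ is summed over the columns of $\sigma$ and $K$, and $N$ is a martingale orthogonal to $W$. There is a unique square-integrable solution \cite[Section 5]{EPQ}. It\^o's formula for $e^{Ct}|\Psi_t|^2$ gives
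\begin{equation}
|\Psi_t|^2+\E_t\int_t^T|K_v|^2dv\leq C. \tag{2.2}
\end{equation}

Fix a time $r$ and $z\in\R^n$. Let $x^z$ solve (1.1) after $r$ with the same control and $x^z_r=x_r+z$, and put $\Delta^z=x^z-x$. Let $\Phi$ be the fundamental matrix of the linearized equation, with $\Phi_r=I$. It is continuous and invertible, and the usual estimates give
\begin{equation}
\E_r\sup_t|\Delta^z_t|^4+\E_r\sup_t|\Delta^z_t-\Phi_tz|^2\leq C|z|^4. \tag{2.3}
\end{equation}
The drift of $\Psi\cdot\Delta^z$ is $-\ell_x\cdot\Delta^z+O((1+|K|)|\Delta^z|^2)$. Hence, for each stopping time $\tau\in[r,T]$,
\begin{equation}
\E_r\Big[\Psi_\tau\cdot\Delta^z_\tau+\int_r^\tau\big(\ell(t,x^z_t,u_t)-\ell(t,x_t,u_t)\big)dt\Big]\leq\Psi_r\cdot z+C|z|^2. \tag{2.4}
\end{equation}
Taking $\tau=T$, we see that the shift by $z$ raises the conditional cost by at most
\begin{equation}
\Psi_r\cdot z+C_0|z|^2, \tag{2.5}
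\end{equation}
where $C_0$ does not depend on the control. We fix this constant.

We need dynamic programming on an arbitrary basis (compare \cite{HS}).

\head{Lemma 1.} \emph{(i) $V$ is continuous and Lipschitz in $x$, with $0\leq V\leq C(1+|x|)$. The function $V(t,x)-C_0|x|^2$ is concave in $x$, and}
\begin{equation}
V(t,x)\leq V(t,x+G_t\xi)+k_t\cdot\xi,\qquad \xi\in[0,\infty)^m. \tag{2.6}
\end{equation}

\emph{(ii) On any basis, let $x_{t-}=\zeta$ be integrable and $\F_t$-measurable. Every control on $[t,T]$ has conditional cost at least $V(t,\zeta)$. For each $\varepsilon>0$, some control has conditional cost at most $V(t,\zeta)+\varepsilon$.}

\emph{(iii) For every control started in this way and every stopping time $\tau\in[t,T]$,}
\[
V(t,\zeta)\leq\E_t\Big[\int_t^\tau\ell\,dv+\int_{[t,\tau)}k\cdot d\eta+V(\tau,x_{\tau-})\Big]\leq\E_t\Big[\int_t^\tau\ell\,dv+\int_{[t,\tau]}k\cdot d\eta+V(\tau,x_{\tau})\Big].
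\]

\head{Proof.} Except for continuity in $t$, part (i) follows from the definition of $V$, (2.2) and (2.5).

Given a finite grid of $[t,T]$, a \emph{step control} has $u$ constant between grid points and $d\eta$ carried by the grid. Any control is a limit of step controls in the sense of (S): approximate $u$ by adapted step processes and postpone $d\eta$ to the next grid point. For a fixed grid, backward induction gives Lipschitz value functions that do not depend on the basis. They bound the conditional cost of step controls from below, and they are approached by controls depending only on the increments of $W$ after $t$. Passing to the limit gives the lower bound in (ii). It also shows that $V(t,x)$ is approached by controls depending only on those increments. Choose one for each cube of a fine partition of $\R^n$, and use it when $\zeta$ is in that cube. This proves (ii).

Let $r<t$. Waiting until $t$ gives $V(r,x)\leq V(t,x)+C(1+|x|)\sqrt{t-r}$. Conversely, a nearly optimal control from $(r,x)$ has $\E|\eta_T|\leq C(1+|x|)$. Move its action on $[r,t]$ to time $t$ and start it from $(t,x)$. This gives
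\[
V(t,x)\leq V(r,x)+C(1+|x|)\big(\sqrt{t-r}+\operatorname{osc}_{[r,t]}k\big),
\]
so $V$ is continuous.

If $\tau$ takes finitely many values, the first inequality in (iii) follows from (ii) by concatenation. In general, discard the action on $[\tau,T]$, round $\tau$ up to a grid, and use continuity of $V$. The second inequality is (2.6). \qed

\head{Definition 2.} A point $(t,x)$ is \emph{regular} if there are $p\in\R^n$ and $L<\infty$ with
\[
V(t,x+z)\geq V(t,x)+p\cdot z-L|z|^2\qquad\text{for all }z.
\]

Regular points form a Borel set. By Lemma 1(i) and Alexandrov's theorem, for each $t$ the point $(t,x)$ is regular for Lebesgue almost every $x$. We call the problem \emph{convex} if $\mathbb A$ is a convex subset of a Euclidean space, $f,\sigma$ are affine in $(x,u)$, $\ell$ is convex in $(x,u)$, and $h$ is convex. Then $V(t,\cdot)$ is convex and all points are regular.

\head{Definition 3.} For a continuous $\kappa:[0,T]\to\R$ and $0<\gamma<1/2$, put
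\[
S_R^\gamma(\kappa)=\{t\in[0,T]:\ \kappa_v\geq\kappa_t-R|v-t|^\gamma\text{ for all }v\in[0,T]\},\qquad S^\gamma(\kappa)=\bigcup_{R\in\mathbb N}S_R^\gamma(\kappa).
\]
We call $\kappa$ \emph{$\gamma$-rough} if every $S_R^\gamma(\kappa)$ is finite. In that case $S^\gamma(\kappa)$ is countable.

\medskip
This property is preserved under multiplication by a positive constant and addition of a $\gamma$-H\"older function.

\section{Necessary conditions for optimal singular control}

In this section $(u,\eta)$ is an optimal control on an arbitrary basis. Define
\[
Y_t=\int_0^t\sigma(v,x_v,u_v)\,dW_v,\qquad M_t=V(t,x_t)+\int_0^t\ell\,dv+\int_{[0,t]}k\cdot d\eta,
\]
\[
\Pi^i_t=k^i_t+G^i_t\cdot\Psi_t,\qquad q_t(z)=V(t,x_t)+\Psi_t\cdot z+C_0|z|^2-V(t,x_t+z).
\]
The function $q_t$ is convex and $q_t(0)=0$. It measures the concavity of $V$ at the current state. A time with $\Pi^i_t=0$ is an \emph{$i$-contact time}.

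\head{Lemma 2.} \emph{$M$ is a continuous martingale with $M_0=V(0,y)$. Almost surely, $q_t\geq0$ and $\Pi^i_t\geq0$ for all $t$, the measure $d\eta^i$ is carried by the $i$-contact times, and each such time $t$ satisfies}
\begin{equation}
k^i_v\geq k^i_t-C\sqrt{v-t},\qquad t\leq v\leq T. \tag{3.1}
\end{equation}

\head{Proof.} By Lemma 1(ii), $M_t$ is at most the conditional expectation of the total cost. By Lemma 1(iii), $\E M_t\geq V(0,y)$. Optimality forces equality, so $M$ is a martingale. It is right-continuous, and (2.6) gives $M_{t-}\leq M_t$, with $M_{0-}=V(0,y)$. For every stopping time, Lemma 1(iii) gives $\E M_{\tau-}\geq V(0,y)=\E M_\tau$. Hence $M$ has no jumps.

The conditional cost after $t$ thus equals $V(t,x_t)$. Lemma 1(ii) and (2.5) give $q_t(z)\geq0$ for fixed $(t,z)$, and right-continuity gives it for all $(t,z)$ at once. Take $z=\xi G^i_t$, use (2.6), and let $\xi\downarrow0$. This gives $\Pi^i_t\geq0$.

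Let $A=\{t:\Pi^i_t>0,\ \eta^i_t\leq c\}$ and $0<\theta<1$. Replace $d\eta^i$ by $(1-\theta1_A)d\eta^i$. The perturbation has total variation at most $\theta c$. The It\^o computation behind (2.4) shows that the cost changes by at most
\[
-\theta\,\E\int_A\Pi^i_t\,d\eta^i_t+C\theta^2c^2.
\]
This quantity is nonnegative by optimality. Letting $\theta\downarrow0$ and then $c\uparrow\infty$ shows that $\Pi^i=0$ holds $d\eta^i$-almost everywhere.

Finally, (2.1) and (2.2) give $|\E_t\Psi_v-\Psi_t|\leq C\sqrt{v-t}$. Since $\E_t\Pi^i_v\geq0$, we get $k^i_v+G^i_t\cdot\Psi_t\geq-C\sqrt{v-t}$. By right-continuity this holds for all $t\leq v$ at once, which gives (3.1). \qed

\medskip
Inequality (3.1) says that the controller does not act just before a steep fall of the price. Excluding action just after a steep rise is harder, because an adapted control cannot simply be moved to an earlier time. The next lemma gets around this by using that $V$ is deterministic.

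\head{Lemma 3.} \emph{There is a finite random $\Gamma_0$ such that, with}
\[
\mathcal R(r,t)=M_t-M_r-\Psi_t\cdot(Y_t-Y_r)+\Gamma_0\big(|Y_t-Y_r|^2+t-r\big),
\]
\emph{almost surely, for all $r<t$ and $|z|\leq1$,}
\begin{equation}
(\Psi_r-\Psi_t)\cdot z\leq\mathcal R(r,t)+q_r(z)+C|z|^2. \tag{3.2}
\end{equation}
\emph{Moreover $M_t=M_0+\int_0^t\Psi_v\cdot dY_v$.}

\head{Proof.} Fix a sample point at which Lemma 2 holds. Then $x_r,x_t,\Psi_t$ are fixed vectors, and the restriction of $d\eta$ to $(r,t]$ is a fixed measure. On an auxiliary basis, with expectation $\widetilde\E$, start the system from $(r,x_r+z)$. Use this measure as a deterministic singular control, together with a constant regular control. The resulting state satisfies
\[
\tilde x_t-x_t=z-(Y_t-Y_r)+\varrho,
\]
where $\varrho$ is the new stochastic integral plus the difference of the two drift integrals. By linear growth, $|\widetilde\E\varrho|$, $\widetilde\E|\varrho|^2$ and the expected new running cost are at most $\Gamma(t-r)$. Here $\Gamma$ depends only on $\sup_v|x_v|$ and $|\eta_T|$.

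Apply Lemma 1(iii) on the auxiliary basis, and then $q_t\geq0$ at the fixed sample point:
\begin{align*}
V(r,x_r+z)&\leq\int_{(r,t]}k\cdot d\eta+\Gamma(t-r)+\widetilde\E\,V(t,\tilde x_t)\\
&\leq\int_{(r,t]}k\cdot d\eta+V(t,x_t)+\Psi_t\cdot(z-Y_t+Y_r)+C|z|^2+\Gamma_0\big(|Y_t-Y_r|^2+t-r\big).
\end{align*}
Since $\ell\geq0$, the first two terms add up to at most $V(r,x_r)+M_t-M_r$. The definition of $q_r$ now gives (3.2).

Taking $z=0$ gives $\mathcal R\geq0$. Sum this inequality over partitions of an interval and let the mesh tend to zero. With brackets summed over coordinates, we find that
\[
M_t-\int_0^t\Psi\cdot dY-[\Psi,Y]_t+\Gamma_0([Y]_t+t)
\]
is nondecreasing. So the continuous local martingale $M-\int\Psi\cdot dY$ has finite variation, and is constant. \qed

\medskip
To use (3.2) we must bound $q_r$ at all times, including the exceptional times at which the control acts.

\head{Lemma 4.} \emph{Let $r\in[0,T)$ be deterministic, and suppose that $(r,x_r)$ is almost surely regular. Then for each $\epsilon\in(0,1)$, almost surely,}
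\begin{equation}
q_t(w)\leq\Gamma|w|^{2-\epsilon}\qquad\text{for all }t\in[r,T],\ |w|\leq1. \tag{3.3}
\end{equation}

\head{Proof.} Let $\tau\in[r,T]$ be a stopping time. Apply Lemma 1(iii) to $x^z$ and the martingale property of $M$ to $x$. The costs of $\eta$ cancel, and we obtain
\[
\E_r\big[V(\tau,x_\tau)-V(\tau,x^z_\tau)\big]\leq V(r,x_r)-V(r,x_r+z)+\E_r\int_r^\tau\big(\ell(t,x^z_t,u_t)-\ell(t,x_t,u_t)\big)dt.
\]
Together with (2.3) and (2.4), this gives
\[
\E_r\,q_\tau(\Delta^z_\tau)\leq q_r(z)+C|z|^2.
\]
The process $q_t(\Delta^z_t)$ is nonnegative and right-continuous. Stopping when it first exceeds $b$ yields
\begin{equation}
\PP\Big(\sup_{t\geq r}q_t(\Delta^z_t)>b\,\Big|\,\F_r\Big)\leq\frac{q_r(z)+C|z|^2}{b}. \tag{3.4}
\end{equation}

Since $q_r\geq0$, the vector $p$ in Definition 2 at $(r,x_r)$ equals $\Psi_r$. Thus $\sup_{z\neq0}q_r(z)/|z|^2$ is finite and $\F_r$-measurable. Apply (3.4) and (2.3) to the $2n$ vectors $z=\pm2^{-j}e_a$, where $(e_a)$ is the standard basis. By Borel--Cantelli, almost surely, for all large $j$ and all these $z$,
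\[
\sup_tq_t(\Delta^z_t)\leq j^24^{-j},\qquad\sup_t|\Delta^z_t-\Phi_tz|\leq2^{-3j/2}.
\]
Since $\sup_t|\Phi_t^{-1}|<\infty$, there is a random $c>0$ such that, for large $j$, all $t$ and all unit vectors $\theta$,
\[
\max_z\theta\cdot\Delta^z_t\geq2^{-j}n^{-1/2}|\Phi_t^*\theta|-2^{-3j/2}\geq c\,2^{-j}.
\]
So the convex hull of the $2n$ points $\Delta^z_t$ contains the ball of radius $c2^{-j}$ about $0$. By convexity, $q_t\leq j^24^{-j}$ on this ball. This proves (3.3) for small $|w|$. The remaining $w$ are covered because $q_t(w)\leq C$ for $|w|\leq1$. \qed

\head{Theorem 1.} (H\"older continuity of the adjoint process.) \emph{Let $(u,\eta)$ be optimal and $0<\gamma<1/2$.}

\emph{(i) If $(0,y)$ is regular, then $\Psi$ is almost surely $\gamma$-H\"older on $[0,T]$.}

\emph{(ii) If $\sigma\sigma^*$ is everywhere invertible, then for every $y$ and every $r>0$, $\Psi$ is almost surely $\gamma$-H\"older on $[r,T]$.}

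\head{Proof.} \emph{Step 1.} Suppose that $(r_0,x_{r_0})$ is almost surely regular, with $r_0<T$ deterministic. We prove the assertion on $[r_0,T]$. Choose $\gamma<\beta<\alpha<1/2$, and $\epsilon$ with $\beta(1-\epsilon)=\gamma$. Divide $[r_0,T]$ into $2^j$ closed intervals $I=[r,r+\delta]$, and put
\[
O_I=\sup_{t\in I}|\Psi_t-\Psi_r|,\qquad\Lambda_I=\sup_{t\in I}\Big|\int_r^t(\Psi_v-\Psi_r)\cdot dY_v\Big|.
\]
The exponential martingale inequality gives
\[
\PP\Big(\Lambda_I\geq b\delta^\alpha,\ O_I\leq b,\ \sup_t|\sigma(t,x_t,u_t)|\leq c\Big)\leq2\exp\big(-\delta^{2\alpha-1}/2c^2\big).
\]
As $\Psi$ is bounded, $O(j)$ levels $b=\delta,2\delta,4\delta,\dots$ cover the range of $O_I$. Sum over these levels and over $I$, apply Borel--Cantelli, and let $c\uparrow\infty$. Almost surely, for large $j$ and all $I$,
\[
\Lambda_I\leq(2O_I+\delta)\delta^\alpha.
\]
The paths of $Y$ are $\alpha$-H\"older, since its integrand has bounded paths. By the formula for $M$ in Lemma 3,
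\[
\mathcal R(r,t)\leq\Lambda_I+O_I|Y_t-Y_r|+\Gamma\delta^{2\alpha}\leq\Gamma(O_I\delta^\alpha+\delta^{2\alpha}),\qquad t\in I.
\]
In (3.2), take $z$ of length $\delta^\beta$ in the direction of $\Psi_r-\Psi_t$. Use (3.3) and take the supremum over $t\in I$:
\[
\delta^\beta O_I\leq\Gamma\big(O_I\delta^\alpha+\delta^{\beta(2-\epsilon)}\big).
\]
For large $j$ the first term on the right is absorbed on the left. Hence $O_I\leq\Gamma\delta^\gamma$ for all $I$ and all large $j$, which is $\gamma$-H\"older continuity.

\emph{Step 2.} For (i), combine $M_0=V(0,y)$ with (2.6):
\[
V(0,x_0+z)-V(0,x_0)\geq V(0,y+z)-V(0,y).
\]
So $(0,x_0)$ is regular, and Step 1 applies with $r_0=0$.

\emph{Step 3.} For (ii) we use Krylov's estimate \cite{Kr} in the following form. Let $X=y+\int\sigma_t\,dW_t+A$, with $A$ continuous and adapted. Suppose that $\int_0^T|\sigma_t|^2dt$ and the total variation of $A$ are bounded by a constant $c$. Then, for Borel $g\geq0$,
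\[
\E\int_0^T(\det\sigma_t\sigma_t^*)^{1/(n+1)}g(t,X_t)\,dt\leq C(n,c,T)\|g\|_{L^{n+1}}.
\]
If $A$ has jumps, replace it by $\delta^{-1}\int_{t-\delta}^tA_v\,dv$, with $A=0$ before time $0$. This does not increase the variation. By Fatou's lemma, the estimate for the original $X$ holds when $g$ is the indicator of an open set. The left side therefore vanishes for indicators of Lebesgue null sets.

By truncation, $x$ agrees with such an $X$, with the same diffusion coefficient, on events of probability arbitrarily close to one. The nonregular points form a null subset of $[0,T]\times\R^n$. Hence $(r_0,x_{r_0})$ is almost surely regular for almost every $r_0$, and Step 1 applies with arbitrarily small $r_0$. \qed

\head{Theorem 2.} (Finitely many impulses.) \emph{Let every $k^i$ be $\gamma$-rough, with $\gamma<1/2$. Assume one of the following:}
\begin{description}
\item[(A)] \emph{$(0,y)$ is regular;}
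\item[(B)] \emph{$\sigma\sigma^*$ is everywhere invertible, and $\liminf_{t\downarrow0}(k^i_t-k^i_0)/\sqrt t=-\infty$ for each $i$;}
\item[(C)] $\gamma<1/4$.
\end{description}
\emph{Then, for every optimal control on every basis, $d\eta^i$ is almost surely a finite sum of point masses. They lie in the deterministic countable set $S^\gamma(k^i)$.}

\head{Proof.} By Lemma 2 it suffices to show that all $i$-contact times lie in $S^\gamma_\Gamma(k^i)$ for one finite $\Gamma$. Let $t$ be such a time.

Under (A), $G^i\cdot\Psi$ is $\gamma$-H\"older by Theorem 1. For all $v$,
\begin{equation}
k^i_v\geq-G^i_v\cdot\Psi_v\geq-G^i_t\cdot\Psi_t-\Gamma|v-t|^\gamma=k^i_t-\Gamma|v-t|^\gamma. \tag{3.5}
\end{equation}

Under (B), there is $v>0$ with $k^i_v<k^i_0-C\sqrt v$, where $C$ is the constant in (3.1). By continuity of $k$, no contact time lies in some interval $[0,2r]$ with $r>0$. Theorem 1 gives (3.5) for $v\geq r$. For $v<r$ we have $|v-t|\geq r$, so it suffices to enlarge $\Gamma$.

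Under (C), the times $v\geq t$ are covered by (3.1). Let $r<t$ be close to $t$, and put $\xi=(t-r)^\gamma$ and $z=\xi G^i_r$. By (2.6), $q_r(z)\leq\xi\Pi^i_r+C\xi^2$. Then (3.2) and $\Pi^i_t=0$ give
\[
\xi(k^i_t-k^i_r)\leq\mathcal R(r,t)+C\xi^2+C\xi\sqrt{t-r}.
\]
Both $M$ and $Y$ are $2\gamma$-H\"older, so $\mathcal R(r,t)\leq\Gamma\xi^2$. Thus $k^i_t-k^i_r\leq\Gamma(t-r)^\gamma$. More distant times $r$ are again covered by enlarging $\Gamma$. \qed

\medskip
Let $B^1,\dots,B^m$ be independent fractional Brownian motions with Hurst index $H$, on a separate probability space. Put $Z_t=B_{1+t}$. The time shift only serves to make $Z_0$ random. We consider the prices
\begin{equation}
k=k^0+\lambda Z,\qquad\lambda>0,\quad k^0\text{ is $1/2$-H\"older}, \tag{3.6}
\end{equation}
whenever all their components are positive.

\head{Corollary 1.} \emph{Let $H<1/2$. Outside one null set of paths $Z$, the following holds for all data satisfying (H1)--(H3) and (3.6). The hypotheses of Theorem 2, and hence its conclusion, hold for almost every $y$. They hold for every $y$ if $\sigma\sigma^*$ is everywhere invertible, if the problem is convex, or if $H<1/4$.}

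\head{Proof.} Choose $\gamma\in(H,1/2)$, with $\gamma<1/4$ if $H<1/4$. By Proposition A1 each $Z^i$ is almost surely $\gamma$-rough, and then so is $k^i$. The condition at $0$ in (B) follows from the law of the iterated logarithm for fractional Brownian motion. Condition (A) was discussed after Definition 2. \qed

\section{Existence and near-optimality conditions}

In this section there is no regular control, that is, $\mathbb A$ is a single point. We write $J(\eta)$ for the cost from $(0,y)$. Spaces of finite measures on $[0,T]$ carry the weak topology. We first record the usual compactness argument (compare \cite{HS,BR}).

\head{Lemma 5.} \emph{For each $j$, let $\eta^j,\bar\eta^j$ be controls on a basis with Brownian motion $W^j$, with costs bounded in $j$. Along a subsequence, $(W^j,d\eta^j,d\bar\eta^j)$ converges in law to $(W,d\eta,d\bar\eta)$, where $\eta,\bar\eta$ are controls on one basis. For either control, the quantities $\E[h(x_T)+\int\ell\,dt]$ and $\E\int\varphi\cdot d\eta$, with $\varphi\geq0$ continuous, are lower semicontinuous along this subsequence.}

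\head{Proof.} The expectations $\E|\eta^j_T|$ and $\E\sup_t|x^j_t|$ are bounded. So the measures $d\eta^j$ and the continuous processes $X^j=x^j-\int G\,d\eta^j$ are tight. The same holds for the second control. Use Skorokhod's representation along a subsequence, and put $x=X+\int G\,d\eta$. Then $x^j_t\to x_t$ for almost every $t$ and for $t=T$, boundedly on each path.

Independence of the future increments of $W$ from the joint history strictly before a given time passes to the limit. Hence $W$ is a Brownian motion for the usual augmentation of the joint filtration. We have $W^j\to W$ uniformly and $\sigma(\cdot,x^j)\to\sigma(\cdot,x)$ in $L^2(dt)$, almost surely. So the stochastic integrals converge in probability, as one sees by averaging the integrands over $[t-\delta,t]$ and integrating by parts. Thus $x$ solves (1.1). Fatou's lemma gives the last assertion. \qed

\head{Theorem 3.} (Existence without convexity.) \emph{Suppose that there is no regular control and that the hypotheses of Theorem 2 hold. Then on every basis there is an optimal control adapted to the augmented filtration of $W$.}

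\head{Proof.} Let $\mathcal K_0$ be the set of laws of $(W,d\eta)$ with $\eta$ optimal. By Lemma 5 it is nonempty and compact. Choose smooth functions $\varphi_j\geq0$ that are dense in $C([0,T];[0,\infty)^m)$. Let $\mathcal K_j$ be the set of minimizers of $\E\int\varphi_j\cdot d\eta$ on $\mathcal K_{j-1}$. These sets are nonempty and compact, so $\mathcal K_\infty=\bigcap_j\mathcal K_j$ is nonempty. All its elements have the same mean measure $\E\,d\eta$.

Let $\eta,\bar\eta$ be controls on one basis with laws in $\mathcal K_\infty$. We claim that they coincide. Fix $t$ and $i$, and put
\[
A=\{\eta=\bar\eta\text{ on }[0,t),\ \eta^i_t>\bar\eta^i_t\}\in\F_t.
\]
Exchange the two controls on $A$:
\[
\eta'=1_A\eta+1_{A^c}\bar\eta,\qquad\eta''=1_A\bar\eta+1_{A^c}\eta.
\]
The exchange changes nothing before $t$. So these controls are adapted, and their states are exchanged in the same way. The sum of the two costs is unchanged, as is the sum of the two values of each $\E\int\varphi_j\cdot d\eta$. By induction on $j$, both new laws lie in every $\mathcal K_j$. Therefore
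\[
0=\E\big[(\eta')^i_t-\bar\eta^i_t\big]=\E\big[1_A(\eta^i_t-\bar\eta^i_t)\big],
\]
and $\PP(A)=0$. The same is true with $\eta$ and $\bar\eta$ interchanged.

By Theorem 2, both controls are finite sums of jumps. If they differ, there is a first time at which they differ, and it lies in the countable set $\bigcup_iS^\gamma(k^i)$. We have just shown that this has probability zero. The claim follows.

Now take a law in $\mathcal K_\infty$ and two copies of the control that are conditionally independent given $W$. For each copy, the conditional law of its restriction to $[0,t]$ depends only on $W|_{[0,t]}$. The same then holds for the pair, so the copies are controls on one basis. By the claim they are equal. Hence the conditional law is a point mass, and $\eta$ is an adapted functional of $W$. This functional gives an optimal control on every basis. \qed

\head{Theorem 4.} (Uniqueness and near-optimality.) \emph{Suppose that there is no regular control. Let $H<1/2$, and fix $f,\sigma,\ell,h,G,k^0,\lambda$ and $y$. For almost every $Z$ the following holds. If the price (3.6) is positive, and if $(0,y)$ is regular, or $\sigma\sigma^*$ is everywhere invertible, or $H<1/4$, then:}

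\emph{(i) On each basis there is exactly one optimal control $\eta^*$. It is adapted to $W$ and is almost surely a finite sum of jumps.}

\emph{(ii) Controls $\eta^\varepsilon$ on that basis are near-optimal, that is $J(\eta^\varepsilon)\to V(0,y)$ as $\varepsilon\to0$, if and only if}
\begin{equation}
\E\Big[\int_0^T|\eta^\varepsilon_t-\eta^*_t|\,dt+|\eta^\varepsilon_T-\eta^*_T|\Big]\longrightarrow0. \tag{4.1}
\end{equation}

\noindent By Fubini's theorem, for almost every $y$ the point $(0,y)$ is regular for almost every $Z$ that gives a positive price.

\head{Proof.} Write $v(k)$ for $V(0,y)$ as a function of the price. It is finite and concave on the open set of positive prices. By (A.1), for each $j$ we can write $Z=Z'+g\varphi_j$, where $g$ is a nondegenerate Gaussian variable independent of $Z'$. A concave function of one variable is differentiable off a countable set. So almost surely on $\{k>0\}$, $v$ has a two-sided derivative at $k$ in every direction $\varphi_j$.

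For any optimal $\eta$ and small $\theta$ of either sign,
\[
v(k+\theta\varphi_j)\leq v(k)+\theta\,\E\int\varphi_j\cdot d\eta.
\]
Thus $\E\int\varphi_j\cdot d\eta$ equals that derivative, and $\mathcal K_0=\mathcal K_\infty$. The hypotheses of Theorem 2 hold by the proof of Corollary 1. The proof of Theorem 3 now gives (i).

Let $J(\eta^\varepsilon)\to V(0,y)$, and apply Lemma 5 to the pairs $(\eta^\varepsilon,\eta^*)$ along any sequence $\varepsilon\to0$. Every limit is a pair of optimal controls, and these coincide by (i). Hence $d\eta^\varepsilon\to d\eta^*$ weakly in probability. The two parts of the cost are lower semicontinuous and their sum converges, so
\[
\E\int k\cdot d\eta^\varepsilon\to\E\int k\cdot d\eta^*.
\]
These nonnegative integrals therefore converge in $L^1$. Since $k$ is bounded below by a positive constant, $|\eta^\varepsilon_T|$ is uniformly integrable along the sequence, and (4.1) follows. The converse is (S). \qed

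\head{Example 1.} (An explicit rough price.) Let $T=1$ and $0<H<\gamma<1/2$. Consider the Takagi--Landsberg function
\[
\kappa_t=\sum_{j\geq0}2^{-Hj}\operatorname{dist}(2^jt,\mathbb Z).
\]
The sum of the terms of index less than $j$ is affine on each dyadic interval of length $2^{-j}$, and equals $\kappa$ at its endpoints. So one endpoint $v$ of the interval containing $t$ satisfies $\kappa_v\leq\kappa_t-2^{-Hj}\operatorname{dist}(2^jt,\mathbb Z)$. For $t\in S^\gamma_R(\kappa)$ it follows that
\[
\operatorname{dist}(2^jt,\mathbb Z)\leq R2^{-(\gamma-H)j}<1/4,\qquad j\geq j_0(R).
\]
A distance below $1/4$ doubles from $j$ to $j+1$, so $2^{j_0}t\in\mathbb Z$. Thus $\kappa$ is $\gamma$-rough. For the prices $k^i=1+\lambda\kappa$, with any $\lambda>0$ and almost every $y$, an optimal control adapted to $W$ exists. Every optimal control acts at finitely many times, all of them dyadic rationals.

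\head{Example 2.} (The threshold $1/2$ is exact.) Let $n=m=l=1$ and
\[
x_t=y+W_t+\eta_t,\qquad h=0,\qquad\ell(x)=a\sqrt{1+x^2},\qquad aT>k_0.
\]
The problem is convex, its noise is nondegenerate, and it has an optimal control by Lemma 5. Assume that
\begin{equation}
\liminf_{\delta\downarrow0}\frac{k_{t+\delta}-k_t}{\sqrt\delta}<\infty\qquad\text{for every }t<T. \tag{4.2}
\end{equation}
For $H>1/2$ the price (3.6) is almost surely $1/2$-H\"older, so (4.2) holds. For $H=1/2$ it follows from the theorem of Davis \cite{Davis} that a Brownian motion almost surely satisfies $\sup_t\liminf_{\delta\downarrow0}(B_{t+\delta}-B_t)/\sqrt\delta=1$.

\emph{Claim: under (4.2), for all sufficiently negative $y$, every optimal control fails with positive probability to be a finite sum of jumps.}

If $\eta_{T-}=0$ almost surely, then $\Pi_0=k_0+\E\int_0^T\ell'(y+W_t)\,dt$. This is negative for sufficiently negative $y$, contrary to Lemma 2. So the control acts before $T$ with positive probability. It remains to show that no jump before $T$ is followed by an interval without action.

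Let $\tau\leq T$ be a stopping time at which $\eta$ jumps on $\{\tau<T\}$. Countably many such times exhaust the jumps. Put
\[
\theta=\inf\{t>\tau:\eta_t>\eta_\tau\}\wedge T,\qquad \mu(x)=\tfrac12\min_{[x,x+1]}\ell''>0,\qquad c_t=\E_t\int_{t\wedge\theta}^\theta\mu(x_v)\,dv.
\]
We take $c$ right-continuous. Note that $c_\tau>0$ on $\{\theta>\tau\}$. We must show that this event is null.

Fix $t$ and $b\in(0,1]$, and work on $\{\tau\leq t<\theta\}$. Any control $\eta'$ started at $t$ from $x_t+b$ keeps its state at least $b$ above $x$ until $\theta$. By convexity of $\ell$ and integration by parts, its conditional cost is at least
\[
V(t,x_t)+\Psi_tb+\E_t\Big[\int_{[t,T]}\Pi\,d\eta'-\int_{(t,T]}\Pi\,d\eta\Big]+c_tb^2.
\]
The bracket is nonnegative by Lemma 2. Lemma 1(ii) therefore gives
\[
V(t,x_t+b)\geq V(t,x_t)+\Psi_tb+c_tb^2.
\]
By right-continuity this holds for all such $t$ and $b$ at once. Since $V(t,\cdot)$ is convex and semiconcave, it is differentiable, and $\Psi_t=V_x(t,x_t)$. The deterministic function $p(t,x)=k_t+V_x(t,x)$ is nonnegative and nondecreasing in $x$, and we have shown that
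\begin{equation}
p(t,x_t+b)\geq c_tb,\qquad\tau\leq t<\theta. \tag{4.3}
\end{equation}

Fix $L>0$ and let
\[
E_\delta=\{\theta>\tau+\delta,\ c_t\geq c_\tau/2\text{ on }[\tau,\tau+\delta]\}.
\]
On $\{\theta>\tau\}$ we have $\PP(E_\delta\mid\F_\tau)\uparrow1$ as rational $\delta\downarrow0$. So for small $\delta$, the event $E_\delta\cap\{W_{\tau+\delta}-W_\tau\leq-L\sqrt\delta\}$ has positive conditional probability. On it, (4.3) with $b=L\sqrt\delta$ gives
\[
p(\tau+\delta,x_\tau)\geq c_\tau L\sqrt\delta/2.
\]
Both sides are $\F_\tau$-measurable, so this inequality holds almost surely wherever that conditional probability is positive. Also $x_{\tau+\delta}\geq x_\tau$ with conditional probability at least $1/2$. Since $\Pi_\tau=0$ and $|\ell'|\leq a$,
\[
k_{\tau+\delta}-k_\tau+a\delta\geq\E[\Pi_{\tau+\delta}\mid\F_\tau]\geq c_\tau L\sqrt\delta/4.
\]
As $L$ is arbitrary and $k$ is continuous, $(k_{\tau+\delta}-k_\tau)/\sqrt\delta\to\infty$ almost surely on $\{\theta>\tau\}$. By (4.2) this event is null, and the claim is proved. \qed

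\section*{Appendix}

Let $B$ be a scalar fractional Brownian motion on $\R$ with Hurst index $H$. By its spectral representation, every smooth compactly supported $\psi$ with $\psi(0)=0$ belongs to its Cameron--Martin space, with $\|\psi\|^2=c_H\int|\xi|^{1+2H}|\hat\psi(\xi)|^2d\xi$. Consequently, if $\psi\neq0$,
\begin{equation}
B=B'+g\,\psi/\|\psi\|, \tag{A.1}
\end{equation}
where $g$ is standard normal and independent of $B'$. The same holds for a vector of independent copies and vector-valued $\psi$. Every smooth function on $[1,1+T]$ extends to such a $\psi$.

\head{Proposition A1.} \emph{Let $Z_t=B_{1+t}$ on $[0,T]$ and $H<\gamma<1/2$. For every $R$, the cardinality of $S^\gamma_R(Z)$ has finite expectation. In particular, $Z$ is almost surely $\gamma$-rough.}

\head{Proof.} Write $S(\cdot)=S^\gamma_R(\cdot)$.

\emph{Step 1.} Let $t\in S(\kappa)$, and let $\varphi\geq0$ be continuous with $\varphi_t>0$. Then $S(\kappa-\varphi)$ meets $\{\varphi>0\}$. To see this, let $v$ minimize $\kappa_v-\varphi_v+R|v-t|^\gamma$. Subadditivity of $|\cdot|^\gamma$ gives $v\in S(\kappa-\varphi)$. The minimum is less than $\kappa_t$, and $\kappa_t\leq\kappa_v+R|v-t|^\gamma$. Hence $\varphi_v>0$.

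\emph{Step 2.} Divide $[0,T]$ into closed cells of length $\delta=\delta_j=T2^{-j}<1$. Let $I,I'$ be cells at distance between $2\delta$ and $8\delta$, and let $E$ be the event that both meet $S(Z)$. Let $3I$ be the interval concentric with $I$ and three times as long. Take a rescaled smooth bump $\varphi\geq0$ that equals $1$ on $I$ and vanishes outside $3I$. By (A.1) and scaling,
\[
Z=Z'+c\,\delta^Hg\varphi,
\]
where $c>0$ does not depend on $I$ or $\delta$.

On $E$ we have $|\min_IZ-\min_{I'}Z|\leq R(10\delta)^\gamma$. Given $Z'$, the difference of these minima is affine in $g$ with slope $c\delta^H$. So the values of $g$ for which $E$ occurs form a set of diameter at most $d=C\delta^{\gamma-H}$. Suppose that this set is nonempty, with supremum $b$. By Step 1, $S(Z)$ meets $3I$ whenever $g<b$. With $F$ the standard normal distribution function,
\[
\PP(E\mid Z')\leq F(b)-F(b-d),\qquad\PP(S(Z)\cap3I\neq\emptyset\mid Z')\geq F(b).
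\]
Use the bound $F'(w)\leq C(1+|w|)F(w)$ for $|w|\leq j$, and the Gaussian tail bound for $|w|>j$. This gives
\begin{equation}
\PP(E)\leq Cj\,\delta_j^{\gamma-H}\,\PP(S(Z)\cap3I\neq\emptyset)+2e^{-j^2/2}. \tag{A.2}
\end{equation}

\emph{Step 3.} Let $n_j$ be the largest cardinality of a subset of $S(Z)$ whose points are at least $8\delta_j$ apart. From a set realizing $n_{j+1}$, delete each point whose right neighbour is closer than $8\delta_j$. At most $n_j$ points remain. Each deleted point gives a different pair of cells $(I,I')$ as in Step 2, both meeting $S(Z)$.

Each cell has a bounded number of possible partners, and at most $Cn_j$ cells $I$ have $3I$ meeting $S(Z)$. Summing (A.2) gives
\[
\E n_{j+1}\leq\big(1+Cj\delta_j^{\gamma-H}\big)\E n_j+C2^je^{-j^2/2}.
\]
Both error sequences are summable, so $\sup_j\E n_j<\infty$. Since $n_j$ increases to the cardinality of $S(Z)$, the proof is complete. \qed

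\begin{thebibliography}{99}
\bibitem{AE} J. Abramson and S. N. Evans, Lipschitz minorants of Brownian motion and L\'evy processes, \emph{Probab. Theory Related Fields} 158 (2014).
\bibitem{BM} S. Bahlali and B. Mezerdi, A general stochastic maximum principle for singular control problems, \emph{Electron. J. Probab.} 10 (2005).
\bibitem{BR} A. Budhiraja and K. Ross, Existence of optimal controls for singular control problems with state constraints, \emph{Ann. Appl. Probab.} 16 (2006).
\bibitem{CH} A. Cadenillas and U. G. Haussmann, The stochastic maximum principle for a singular control problem, \emph{Stochastics Stochastics Rep.} 49 (1994).
\bibitem{CFS} P. Cannarsa, H. Frankowska and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, \emph{SIAM J. Control Optim.} 53 (2015).
\bibitem{CG} R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, \emph{Stochastic Process. Appl.} 126 (2016).
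\bibitem{Cohen} A. Cohen, On singular control problems, the time-stretching method, and the weak-M1 topology, arXiv:1905.02608.
\bibitem{CR} A. M. G. Cox and B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519.
\bibitem{Davis} B. Davis, On Brownian slow points, \emph{Z. Wahrsch. Verw. Gebiete} 64 (1983).
\bibitem{DFM} T. De Angelis, G. Ferrari and J. Moriarty, A non convex singular stochastic control problem and its related optimal stopping boundaries, arXiv:1405.2442.
\bibitem{DF} J. Dianetti and G. Ferrari, Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls, arXiv:2103.08487.
\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997).
\bibitem{GK} I. Gy\"ongy and N. Krylov, Existence of strong solutions for It\^o's stochastic equations via approximations, \emph{Probab. Theory Related Fields} 105 (1996).
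\bibitem{HAV} M. Hafayed, S. Abbas and P. Veverka, On necessary and sufficient conditions for near-optimal singular stochastic controls, arXiv:1110.5553.
\bibitem{HS} U. G. Haussmann and W. Suo, Singular optimal stochastic controls I: Existence; II: Dynamic programming, \emph{SIAM J. Control Optim.} 33 (1995).
\bibitem{HLT} Y. Hu, G. Liu and S. Tang, Vector- and operator-valued backward stochastic equations with finite-variation drivers and a maximum principle for singular stochastic control in infinite dimensions, arXiv:2610.01545.
\bibitem{KS} I. Karatzas and S. E. Shreve, Connections between optimal stopping and singular stochastic control I. Monotone follower problems, \emph{SIAM J. Control Optim.} 22 (1984).
\bibitem{Kr} N. V. Krylov, On estimates of the maximum of a solution of a parabolic equation and estimates of the distribution of a semimartingale, \emph{Math. USSR Sbornik} 58 (1987).
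\bibitem{LZ} J. Li and G. \v{Z}itkovi\'c, Existence, characterization and approximation in the generalized monotone-follower problem, arXiv:1505.02418.
\bibitem{YW} T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, \emph{J. Math. Kyoto Univ.} 11 (1971).
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\bibitem{Zhou} X. Y. Zhou, Stochastic near-optimal controls: necessary and sufficient conditions for near-optimality, \emph{SIAM J. Control Optim.} 36 (1998).
\end{thebibliography}

\end{document}
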